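# From Random Search to the Exact Asymptotic Error of Noisy Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Feng and Wang showed that random search with bounded noise converges at rate about $T^{-1/(d_s+1)}$, where $d_s$ is the scattering dimension of the objective. We show that one further round of evaluations moves $d_s$ from the exponent to the leading constant. This holds for every Lipschitz objective that is *tame*, for instance one given by an unknown finite formula in polynomials, max, min, exp and log. No convexity, smoothness or nondegeneracy is assumed. With noise of variance $\sigma^2$, a single two-round algorithm has root mean square optimality gap at most
$$\big(\sigma\lfloor d_s\rfloor+o(1)\big)\big/\sqrt T$$
on every such objective. The constant involves neither the ambient dimension, nor the Lipschitz constant, nor the formula. No algorithm guarantees a smaller constant, and no one-round algorithm guarantees any constant that depends only on $d_s$ and $\sigma$. For the bounded noise of Han, Feng and Wang, a variant has asymptotic error of order $d_s^{3/2}/T$.

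## 1 Introduction

Random search is a standard method for hyperparameter optimization [5]. The task is to solve
$$\max_{x\in[0,1]^d}f(x)$$
from $T$ noisy evaluations of a function that may be nonsmooth and nonconvex.

Han, Feng and Wang [14] introduced the *scattering dimension* $d_s$ to measure how well random search does this. They compared it with the zooming dimension $d_z$, which governs adaptive methods. They observed that a large near-optimal region is a curse for zooming and a blessing for random search. As natural objectives, they pointed to functions built from polynomials by sums, maxima and minima.

On such functions $d_s$ and $d_z$ can both be of order $d$. Both approaches then guarantee only the rate $T^{-\Theta(1/d)}$. We ask what the best possible error is on these functions, and which dimension determines it.

The answer is $\sigma\lfloor d_s\rfloor/\sqrt T$, for a geometric reason. At every small scale, a tame Lipschitz function has an almost optimal point near which it varies in at most $\lfloor d_s\rfloor$ directions. We call this a *crest point*; it need not be a maximizer. A vanishing fraction of the budget, spent on random search, locates a crest point approximately. What remains is a linear regression in at most $\lfloor d_s\rfloor$ variables.

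Our contributions are the following.

1. We give a two-round algorithm with asymptotic error at most $\sigma\lfloor d-d_z\rfloor/\sqrt T\le\sigma\lfloor d_s\rfloor/\sqrt T$ on every tame Lipschitz function. It knows none of $d_s$, $d_z$, $\sigma$ or the Lipschitz constant (Theorem 1).
2. We prove that the constant is exact, and that the second round is necessary (Theorems 2 and 4).
3. Under the noise assumption of [14], we replace the rates $T^{-1/(d_s+1)}$ and $T^{-1/(d_z+1)}$ obtained there by $d_s^{3/2}/T$ (Theorem 3).

These results concern the final optimality gap for a fixed $f$ as $T\to\infty$. They cannot be uniform in $f$, since the bump functions behind the minimax rate $T^{-1/(d+2)}$ are tame. We count evaluations only, and the algorithm is not computationally efficient.

## 2 Related Works

Rates for noisy random search appear in [14] and, more recently, in [25]. For general noise, zooming and tree search have optimality gap $\widetilde O(T^{-1/(d_z+2)})$ [3, 7, 17]. Refinements through integrals over level sets are given in [2] for noiseless certified optimization and in [20] for bandits.

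The closest earlier result is due to Bull [8]. He obtains error $\widetilde O(T^{-1/2})$, and cumulative regret $\widetilde O(\sqrt T)$, for "zooming continuous" functions. These include functions with finitely many elliptical or separable maxima. His constants depend on the function. For convex problems the uniform rate is $\mathrm{poly}(d)/\sqrt T$ up to logarithms [1], and the polynomial is at least linear [21].

Tame functions are an established setting for nonsmooth optimization [15]. Crests resemble the active manifolds of Lewis [18], which exist for generically perturbed semialgebraic problems [11]. We do not perturb the objective. In singular learning theory, a volume exponent of level sets likewise appears as a leading coefficient, there of the Bayesian generalization error [22].

Several of our tools are classical. Two-stage estimation of a smooth maximum is studied in [4]. Testing an enumerated list of hypotheses goes back at least to [9]. We also use optimal design [12, 16] and the van Trees inequality [13]. Lemma 5 is an elementary volume bound of the kind developed in [24], and Lemma 6 is a variant of a derivative bound used in [19].

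**Paper Organization.** Section 3 states the main results. Section 4 introduces crests and relates them to $d_s$ and $d_z$. Section 5 presents and analyzes the algorithm. The remaining proofs are in the Appendix.

## 3 Understanding Noisy Optimization via the Scattering Dimension

Let $f:[0,1]^d\to\mathbb R$ be Lipschitz for the Euclidean norm $|\cdot|$, with maximum $f^*=f(x^*)$. Put
$$\Delta=f^*-f,\qquad S(r)=\{x\in[0,1]^d:\Delta(x)\le r\},\qquad V(r)=\operatorname{vol}S(r).$$

An evaluation at $x$ returns $f(x)+W$, and the noise variables $W$ are i.i.d. An algorithm is given $T$, makes at most $T$ evaluations, and outputs $\hat x_T$. Its error is
$$\operatorname{err}_T(f)=\big(\mathbb E\,\Delta(\hat x_T)^2\big)^{1/2}.$$
A *round* is a set of evaluations whose locations are fixed before any of their outcomes is seen.

**Definition 1** ([14], [17]). The *scattering dimension* $d_s$ is the infimum of the $t\ge0$ for which some $\kappa>0$ satisfies
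$$\operatorname{vol}\{x\in Q:\Delta(x)\le\alpha\max\nolimits_Q\Delta\}\ge\kappa\alpha^t\operatorname{vol}Q$$
for all $\alpha\in(0,1]$ and all closed cubes $Q\subseteq[0,1]^d$ containing $x^*$.

Let $N_r$ be the number of cubes of side $2r$ needed to cover $S(2r)$. The *zooming dimension* $d_z$ is the infimum of the $t\ge0$ with $N_r=O(r^{-t})$ as $r\to0$.

### 3.1 Tame Objectives

Fix a countable list $\mathcal L$ of basic real functions that includes addition and multiplication. A set is *definable* if it is described by a first-order formula built from $\mathcal L$, the order $<$ and real constants. It is *0-definable* if rational constants suffice. A map is definable if its graph is. A *definable family* is the family of fibers of a definable set.

We assume that $\mathcal L$ is *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals. Definable functions are then called *tame*.

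The list $\{+,\times\}$ gives the semialgebraic functions. The list $\{+,\times,\exp\}$ is also o-minimal [23]. It covers all finite compositions of polynomials, quotients, real powers, max, min, exp and log, with arbitrary real coefficients.

We use the following standard facts [10]. None of them introduces new real constants.

- **Cell decomposition.** A definable set splits into finitely many $C^1$ cells, on each of which a given definable map is $C^1$. In particular, a definable set with empty interior has measure zero.
- **Uniform finiteness.** In a definable family of subsets of $\mathbb R$, the number of components is bounded. In a definable family of univariate functions, the number of monotone pieces is bounded. In particular, one-sided limits exist in $[-\infty,\infty]$.
- **Definable choice.** A point can be chosen definably from each nonempty member of a definable family.

### 3.2 The Optimal Error

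**Theorem 1.** *There is a two-round algorithm, depending only on $d$ and $\mathcal L$, with the following property. For every tame Lipschitz $f$, and every noise law with mean $0$, variance $\sigma^2>0$ and finite fourth moment,*
$$\limsup_{T\to\infty}\sqrt T\,\operatorname{err}_T(f)\le\sigma\lfloor d-d_z\rfloor\le\sigma\lfloor d_s\rfloor .$$

For $1\le k\le d$ and $a\in(0,1)^k$, let
$$f_a(x)=-|(x_1,\dots,x_k)-a|.$$
This function is semialgebraic and has $V(r)\asymp r^k$ and $d_z=d-k$. Shrinking the first $k$ coordinates of a cube towards $a$ by the factor $\alpha$ shows that $d_s=k$.

**Theorem 2.** *Let the noise be $N(0,\sigma^2)$ and let $1\le k\le d$. For every algorithm, with any number of rounds, there is $a\in(0,1)^k$ such that*
$$\limsup_{T\to\infty}\sqrt T\,\operatorname{err}_T(f_a)\ge\sigma k .$$

For Gaussian noise and every $t\in[0,d]$, the two theorems give
$$\min_{\text{algorithms}}\ \ \sup_{\substack{f\text{ tame, Lipschitz}\\ d_s\le t}}\ \limsup_{T\to\infty}\sqrt T\,\operatorname{err}_T(f)=\sigma\lfloor t\rfloor .$$

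### 3.3 Bounded Noise

The noise considered in [14] has sharp edges, which allow a faster rate.

**Theorem 3.** *Suppose that $W$ takes values in $[-1,1]$ and has density at least $\kappa_p>0$ there. There is a two-round algorithm, depending only on $d$ and $\mathcal L$, such that every tame Lipschitz $f$ satisfies*
$$\limsup_{T\to\infty}T\operatorname{err}_T(f)\le\frac{12}{\kappa_p}\lfloor d-d_z\rfloor^{3/2}\le\frac{12}{\kappa_p}\lfloor d_s\rfloor^{3/2}.$$
*For uniform noise, every algorithm has $\limsup_T T\operatorname{err}_T(f_a)\ge1/4$ for some $f_a$ with $k=1$.*

## 4 Crest Index versus Zooming and Scattering Dimension

Extend $f$ to $\mathbb R^d$ by composing it with the nearest-point projection onto the cube. This preserves tameness and the Lipschitz constant. A query or output outside the cube stands for its projection.

Let $B$ be the closed unit ball, and let $\|\cdot\|_B$ be the supremum norm on $B$. The view of the landscape from $z$ at scale $s$ is
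$$G_{z,s}(u)=\Delta(z+su)/s .$$

**Definition 2.** A point $z$ is a *$(k,s,\delta)$-crest point* if $G_{z,s}(0)\le\delta$ and some linear subspace $E$ of codimension $k$ satisfies
$$|G_{z,s}(u)-G_{z,s}(u')|\le\delta\qquad\text{for all }u,u'\in B\text{ with }u-u'\in E .$$
The *crest index* $k(f)$ is the least $k$ such that, for every $\delta>0$, there are $(k,s,\delta)$-crest points with $s$ arbitrarily small.

Taking $z=x^*$ and $E=\{0\}$ shows that $k(f)\le d$. The next proposition, proved in the Appendix, is the geometric core of the paper.

**Proposition 1.** *Every tame Lipschitz $f$ satisfies $k(f)\le d-d_z\le d_s$.*

### 4.1 The Blessing without the Curse

We prove the upper bounds with $k(f)$ in place of $\lfloor d-d_z\rfloor$. By Proposition 1, a large zooming dimension forces a small crest index. On tame functions, a larger $d_z$ therefore only improves the asymptotic guarantee.

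For an example, let $d\ge2$ and write $x=(v,w)\in[0,1]^{d-1}\times[0,1]$. Take $a\in(0,1)^{d-1}$ and any tame Lipschitz $\psi$ with values in $[1/4,3/4]$, and put
$$f(v,w)=-|w-\psi(v)|-|v-a|^{2d}.$$
Here $d-d_z=1+\frac{d-1}{2d}$, so the zooming rate $T^{-1/(d_z+2)}$ is slower than $T^{-1/d}$. Theorem 1 gives $(\sigma+o(1))/\sqrt T$ for every $d$ and every $\psi$.

### 4.2 Crests Move Regularly with the Parameters

A *$k$-profile* is a Lipschitz function $g:B\to[0,\infty)$ with $g(0)=0$ that is constant along some subspace of codimension $k$.

**Definition 3.** A *model* consists of a compact box $\Theta\subset\mathbb R^p$ with $p\ge0$, functions $(F_\theta)_{\theta\in\Theta}$, constants $k,L,s_0$, points $z(\theta,s)$ for $0<s<s_0$, and finitely many dyadic cubes. Write $G_{\theta,s}$ for the view of $F_\theta$ from $z(\theta,s)$ at scale $s$. We require the following.

- **(M1)** Each $F_\theta$ is $L$-Lipschitz with $k(F_\theta)=k$, and $\theta\mapsto F_\theta$ is continuous in the supremum norm.
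- **(M2)** For all $\theta,\theta'$, we have $|F_\theta-F_{\theta'}|\ge|\theta-\theta'|/L$ throughout one of the cubes.
- **(M3)** $|z(\theta,s)-z(\theta',s)|\le L|\theta-\theta'|$ for all $\theta,\theta'$ and $s$.
- **(M4)** As $s\to0$, $G_{\theta,s}\to g_\theta$ uniformly on $\Theta\times B$. Each $g_\theta$ is a $k$-profile, and $\theta\mapsto g_\theta$ is continuous for $\|\cdot\|_B$.

**Proposition 2.** *There is a sequence of models $\mathcal M_1,\mathcal M_2,\dots$ such that every tame Lipschitz function belongs to one of them.*

No function is excluded as degenerate. A function that is degenerate in one family is generic in a family with fewer parameters. The proof is in the Appendix.

## 5 The RS-CC Algorithm

Random Search with Crest Correction (RS-CC) uses its first round to estimate a crest point. It uses its second round to correct the estimate in the directions that affect the value. The notation is defined in Section 5.1.

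> **Algorithm 1 (RS-CC).**
> **Input:** budget $T$. Put $J=J(T)$, $n=\lceil T/J\rceil$ and $\tau=T^{-1/2}$.
>
> 1. **Round one.** Evaluate $f$ at $n$ independent uniform points and form $\hat m$.
> 2. Select the first of $\mathcal M_1,\dots,\mathcal M_J$ with $\min_\theta\|\hat m-m(F_\theta)\|\le n^{-1/8}$. Let $\hat\theta$ be a minimizer. If no model qualifies, output any point.
> 3. Select a level-$J$ template of this model with $\|g_{\hat\theta}-g\|_B<\eta/3$. Put $s=K\tau$ and $\hat z=z(\hat\theta,s)$.
> 4. **Round two.** Evaluate $f$ at each point $\hat z+su_i$ exactly $n_i=\lfloor\pi_i(T-n)\rfloor$ times. Let $y_i$ be the sample mean there. Let $\mu$ be the sample standard deviation at the first point.
> 5. **Output**
> $$\hat x=\hat z+R\Big(\sum_i\pi_i\big(y_i+sg(u_i)\big)\beta_i-\tau\mu b\Big).\tag{1}$$

### 5.1 Notations and Conventions

Ties are broken by fixed measurable rules.

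**Statistics.** Enumerate the dyadic cubes as $Q_1,Q_2,\dots$, and put $\phi(x)=(2^{-i/2}\mathbf 1_{Q_i}(x))_{i\ge1}\in\ell^2$. Let
$$m(f)=\int f\phi,\qquad \hat m=\frac1n\sum_{t\le n}Y_t\phi(X_t),$$
where $(X_t,Y_t)$ are the queries and outcomes of round one.

**Designs.** A *design* for a $k$-profile $g$ consists of finitely many interior points $u_i$ of $B$ at which $g$ is differentiable, with weights $\pi_i>0$ that sum to one. Points may repeat. Put
$$\gamma_i=\nabla g(u_i),\qquad\bar\gamma=\sum_i\pi_i\gamma_i,\qquad\Sigma=\sum_i\pi_i(\gamma_i-\bar\gamma)(\gamma_i-\bar\gamma)^\top .$$
Let $\Pi$ be the orthogonal projection onto the range of $\Sigma$. Its rank is at most $k$. Let $R$ be the square root of the pseudoinverse of $\Sigma$.

The design has *quality* $\lambda>0$ if every gradient $\gamma$ of $g$ in the interior of $B$ satisfies $\gamma-\bar\gamma\in\operatorname{range}\Pi$ and $|R(\gamma-\bar\gamma)|^2\le\lambda$. We then put $\beta_i=R(\gamma_i-\bar\gamma)$ and $b=R\bar\gamma/\sqrt\lambda$. Thus
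$$\sum_i\pi_i\beta_i=0,\qquad\sum_i\pi_i\beta_i\beta_i^\top=\Pi,\qquad|\beta_i|^2\le\lambda.\tag{2}$$

**Templates.** Fix $J\ge2$, put $\varepsilon=J^{-3}$, and consider one of $\mathcal M_1,\dots,\mathcal M_J$. For each of its profiles $g$, take a design of quality $k+\varepsilon$ from Lemma 1(a) below, and constants $K,\eta$ from Lemma 2. These data form a *template*. The open sets $\{\theta:\|g_\theta-g\|_B<\eta/3\}$ cover $\Theta$. A finite subcover gives the *level-$J$ templates* of the model.

**Schedule.** Choose a strictly increasing sequence $T_J\ge J^8$ such that the following hold for all $T\ge T_J$ and all level-$J$ templates, with $s=K\tau$.

- (i) $s<s_0$, and $\|G_{\theta,s}-g_\theta\|_B\le\eta/3$ for all $\theta\in\Theta$.
- (ii) $\|g_\theta-g_{\theta'}\|_B\le\eta/3$ whenever $|\theta-\theta'|\le T^{-1/10}$.
- (iii) $\pi_i\ge T^{-1/2}$ for all $i$.

This is possible by (M4), since each level has finitely many templates. Let $J(T)=\max\{J:T_J\le T\}$. For $T<T_2$ the output is arbitrary. We have $J(T)\to\infty$ and $T^{7/8}\le n=o(T)$. None of these choices depends on $f$ or on the noise law.

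### 5.2 Analysis of RS-CC

Theorem 1 follows from four lemmas, which are proved in the Appendix.

**Lemma 1.** *Every $k$-profile has*

- *(a) a design of quality $k+\varepsilon$, for each $\varepsilon>0$;*
- *(b) a design of quality $q$ with $q=2k+2$ equally weighted points.*

**Lemma 2.** *Fix an $L$-Lipschitz profile $g$, a design of quality $\lambda$, and $\varepsilon>0$. Then $|b|\le1$, and there are $K,\eta>0$ with the following property.*

*Let $\tau>0$ and $s=K\tau$. Let $f$ be $L$-Lipschitz, and let $z$ satisfy $\|G_{z,s}-g\|_B\le\eta$. Take any $\hat z\in\mathbb R^d$ and any reals $\mu,y_0,w_i$, and put*
$$y_i=f(\hat z+su_i)+y_0+\tau w_i,\qquad D=\frac{|\hat z-z|}\tau,\qquad\zeta=\sum_i\pi_iw_i\beta_i-\mu b .$$
*Then the point (1) satisfies*
$$\Delta(\hat x)/\tau\le\sqrt\lambda\,\big(|\zeta|+\langle b,\zeta\rangle\big)+\varepsilon\,\big(1+D^2+|\zeta|^2\big).\tag{3}$$

**Lemma 3.** *Assume the noise is as in Theorem 1, and let $T^{7/8}\le n\le T$. Let $\mathcal M$ be the first model containing $f$, say $f=F_\theta$. For large $T$ there is an event $\mathcal E$, determined by round one, with $\mathbb P(\mathcal E^c)=o(1/T)$. On $\mathcal E$, Step 2 selects $\mathcal M$ and $|\hat\theta-\theta|\le T^{-1/10}$. Moreover, $\mathbb E\big[|\hat\theta-\theta|^4\mathbf 1_{\mathcal E}\big]=O(n^{-2})$.*

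**Lemma 4.** *Let $Z$ be standard normal in $\mathbb R^k$, let $|b|\le1$, and put $\xi=Z-b$. Then $\mathbb E\big(|\xi|+\langle b,\xi\rangle\big)^2\le k$.*

Lemma 4 explains the last term in (1). It moves the output towards the gentler side of the crest, so that asymmetry costs nothing.

**Proof of Theorem 1.** Let $k=k(f)$, and take $\mathcal M,\theta,\mathcal E$ from Lemma 3. On $\mathcal E$, Step 3 and conditions (i) and (ii) give
$$\|G_{\theta,s}-g\|_B\le\|G_{\theta,s}-g_\theta\|_B+\|g_\theta-g_{\hat\theta}\|_B+\|g_{\hat\theta}-g\|_B\le\eta .$$
So (3) holds with $z=z(\theta,s)$, $y_0=0$, $\lambda=k+\varepsilon$, and $w_i$ equal to $\sqrt T$ times the average noise at the $i$th design point. By (M3) and Lemma 3,
$$\varepsilon\,\|D^2\mathbf 1_{\mathcal E}\|_{L^2}=O(\varepsilon T/n)=O(J^{-2})\to0 .$$

Now condition on round one, which fixes the template. Write
$$\sum_i\pi_iw_i\beta_i=\sum_t\alpha_tW_t,$$
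where $t$ runs over round two and $\alpha_t=\pi_i\sqrt T\beta_i/n_i$ for an evaluation at the $i$th point. By (iii), $n_i/(\pi_iT)\to1$ uniformly over points and templates. Hence (2) gives, uniformly over templates,
$$\max_t|\alpha_t|=O(T^{-1/2}),\qquad\sum_t\alpha_t\alpha_t^\top=\Pi+o(1).$$
Also $\mu\to\sigma$ in probability and $\mathbb E\mu^4=O(1)$. It follows that $\mathbb E|\zeta|^4=O(1)$, again uniformly.

Take any sequence of such templates, one for each $T$. Pass to a subsequence along which $\Pi$ and $b$ converge, and use the same letters for the limits. By the Lindeberg central limit theorem, $\zeta$ converges in law to $\sigma(\Pi Z-b)$, with $Z$ standard normal in $\mathbb R^d$. The fourth moment bound and Lemma 4, applied in the range of $\Pi$, give
$$\lim\mathbb E\big(|\zeta|+\langle b,\zeta\rangle\big)^2\le\sigma^2\operatorname{rank}\Pi\le\sigma^2k .$$
So this conditional expectation is at most $\sigma^2k+o(1)$, uniformly over templates. Taking $L^2$ norms in (3) yields
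$$\sqrt T\,\|\Delta(\hat x)\mathbf 1_{\mathcal E}\|_{L^2}\le\sqrt{k+\varepsilon}\,\big(\sigma\sqrt k+o(1)\big)+o(1)\to\sigma k .$$
Since $\Delta$ is bounded and $\mathbb P(\mathcal E^c)=o(1/T)$, the event $\mathcal E^c$ contributes $o(1)$. Proposition 1 completes the proof. ∎

### 5.3 RS-CC with Bounded Noise

As in [14], we now use extreme order statistics in place of averages.

**Proof of the upper bound in Theorem 3.** Make the following changes to Algorithm 1.

- Use $\tau=1/T$ and the designs of Lemma 1(b). Define the templates and the schedule accordingly.
- In Step 2, select the first model that has a *feasible* parameter $\hat\theta$, meaning $|Y_t-F_{\hat\theta}(X_t)|\le1$ for all $t\le n$.
- In Step 4, let $y_i$ be the largest of the $n_i$ observations, and put $\mu=0$. Repeated design points are sampled separately.

*Round one.* Let $\mathcal M$ be the first model containing $f=F_\theta$. The true parameter $\theta$ is always feasible.

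Fix a cube $Q$ and $0<r\le2$. Except with probability $2e^{-\kappa_pnr\operatorname{vol}Q}$, some sample in $Q$ has noise above $1-r$ and some sample in $Q$ has noise below $-1+r$. In that case, no continuous $F$ with $|F-f|\ge r$ throughout $Q$ is feasible.

By compactness, there are $r>0$ and finitely many cubes such that each function in a model before $\mathcal M$ differs from $f$ by at least $r$ throughout one of these cubes. So for large $T$, the model $\mathcal M$ is selected except with probability $Ce^{-cn}$, where $c,C>0$ do not depend on $T$. By (M2) and the boundedness of $\Theta$,
$$\mathbb P\big(\mathcal M\text{ is selected and }|\hat\theta-\theta|\ge r\big)\le Ce^{-cnr}\qquad\text{for all }r>0.$$

Let $\mathcal E$ be the event that $\mathcal M$ is selected and $|\hat\theta-\theta|\le T^{-1/10}$. Then $\mathbb P(\mathcal E^c)=o(T^{-2})$. As before, (3) holds on $\mathcal E$, and
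$$\varepsilon\|D^2\mathbf 1_{\mathcal E}\|_{L^2}=O(\varepsilon T^2/n^2)=O(1/J).$$

*Round two.* Let $M_i$ be the largest noise value for the $i$th design point. These variables are i.i.d., and $\mathbb P(1-M_i>r)\le e^{-\kappa_pn_1r}$ with $n_1\sim T/q$.

Take $y_0=\mathbb EM_1$ and $w_i=T(M_i-y_0)$. The $w_i$ are centered, have bounded fourth moments, and have variance at most $(2+o(1))q^2/\kappa_p^2$. By (2),
$$\mathbb E|\zeta|^2=\operatorname{Var}(w_1)\,\frac{\operatorname{tr}\Pi}q\le\frac{(2+o(1))\,qk}{\kappa_p^2}.$$
The first term of (3) is at most $2\sqrt q\,|\zeta|$. Therefore
$$\limsup_T T\operatorname{err}_T(f)\le 2q\sqrt{2k}/\kappa_p .$$
This is zero for $k=0$. For $k\ge1$ we have $q\le4k$, so it is at most $12k^{3/2}/\kappa_p$. Apply Proposition 1. ∎

### 5.4 Communication Complexity

The samples of random search alone already give the rate $T^{-1/2}$. Take $n=T$ and output $z(\hat\theta,s)$ with $s=T^{-1/2}$. On $\mathcal E$ the gap is at most $sG_{\theta,s}(0)+L^2|\hat\theta-\theta|$, so Lemma 3 gives $\operatorname{err}_T(f)=O(T^{-1/2})$.

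The constant in this bound depends on $f$. With one round that is unavoidable.

**Theorem 4.** *Let the noise be $N(0,\sigma^2)$. For every one-round algorithm and every integer $M\ge1$, there is a piecewise linear 1-Lipschitz $f$ with $d_s=1$ and*
$$\limsup_{T\to\infty}\sqrt T\,\operatorname{err}_T(f)\ge\sigma\sqrt M .$$

## 6 Conclusion

On tame Lipschitz landscapes, the best asymptotic guarantee in terms of the scattering dimension is $\sigma\lfloor d_s\rfloor/\sqrt T$. Random search followed by one adaptive round attains it.

We do not know whether the result survives without a countable list of basic functions, for instance over all subanalytic objectives. We have not shown that the exponent $3/2$ in Theorem 3 is optimal. It also remains open whether cumulative regret admits a similar constant, and whether an efficient algorithm can attain ours.

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 1

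All cubes are closed and axis-parallel. In dimension zero, a point has volume one.

**Lemma 5.** *Let $A$ range over a definable family of bounded subsets of $\mathbb R^j$. Let $A^{(l)}$ be the projection of $A$ that forgets coordinate $l$. If $A$ contains no cube of side $\rho$, then*
$$\operatorname{vol}A\le C\rho\sum_l\operatorname{vol}A^{(l)},$$
*where $C$ depends only on the family.*

*Proof.* Put $A_0=A$ and $A_l=\{x:x+[0,\rho]e_l\subseteq A_{l-1}\}$, where $e_l$ is the $l$th basis vector. These sets decrease, and $A_j$ is empty. They form definable families, with $\rho$ as an extra parameter. So each line parallel to $e_l$ meets $A_{l-1}$ in at most $C$ components. Each component loses length at most $\rho$ on passing to $A_l$. By Fubini's theorem, $\operatorname{vol}(A_{l-1}\setminus A_l)\le C\rho\operatorname{vol}A^{(l)}$. Sum over $l$. ∎

Let $f$ be $L$-Lipschitz. Steps 1–3 prove the following.

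**Claim.** *If $0\le k<d$ and $V(r)/r^{k+1}$ is unbounded as $r\to0$, then $k(f)\le k$.*

**Step 1: a large projection.** Put $j=d-k$. Suppose that no projection of $S(r)$ onto $j$ coordinates contains a cube of side $\rho$. Then no projection onto more coordinates contains one. Applying Lemma 5 in dimensions $d,d-1,\dots,j$ gives $V(r)\le C\rho^{k+1}$.

Hence, for every $\Lambda$, there are arbitrarily small $r$ for which some projection of $S(r)$ onto $j$ coordinates contains a cube $Q$ of side $\Lambda r$.

**Step 2: a flat piece.** For each such projection, choose a section $\psi$ from the image of $S(r)$ back into $S(r)$, definably in $r$. It is $C^1$ on an open definable subset of full measure. Since it is a section, $|\psi'(y)v|\ge|v|$ there.

Fix $\delta\le1/2$. Choose finitely many $j$-dimensional subspaces $E$ so that every $j$-dimensional subspace is *$\delta$-close* to one of them. This means that $\operatorname{dist}(w,E)\le\delta|w|$ for all its vectors $w$.

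For one of these $E$, consider the points of $Q$ near which $\psi$ is $C^1$ and at which the range of $\psi'$ is $\delta$-close to $E$. By pigeonhole, $E$ can be chosen so that these points fill a fixed fraction of $Q$. By Lemma 5, they include a cube $Q'$ of side $c_\delta\Lambda r$, where $c_\delta>0$ does not depend on $r$, $\Lambda$ or $Q$. Put $s=r/\delta$, and take $\Lambda$ so large that this side exceeds $4s$.

Let $z$ be the image under $\psi$ of the center of $Q'$. Let $P$ be the orthogonal projection onto $E$. On $Q'$ we have
$$|P\psi'v|\ge|\psi'v|/2\ge|v|/2,$$
so $P\psi$ is a local diffeomorphism into $E$.

Take $e\in E$ with $|e|\le s$, and lift the segment from $Pz$ to $Pz+e$ through $P\psi$, starting at the center of $Q'$. Any partial lift has length at most $2s$, so it stays inside $Q'$ and the lift can be completed. Its image under $\psi$ is a path in $S(r)$ of length at most $2s$. This path moves at most $2\delta s$ orthogonally to $E$. Thus $\operatorname{dist}(z+e,S(r))\le2\delta s$, and
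$$G_{z,s}\le(1+2L)\delta\quad\text{on }E\cap B.\tag{4}$$

**Step 3: invariance.** Let $\mathcal T$ be the set of locally uniform limits $g$ of functions $G_{z_i,s_i}$ with $s_i\to0$ and $g(0)=0$. Its members are nonnegative and $L$-Lipschitz on $\mathbb R^d$. It is compact under locally uniform convergence. If $g\in\mathcal T$, $g(u_0)=0$ and $t>0$, then $g(u_0+t\,\cdot)/t\in\mathcal T$.

Letting $\delta\to0$ and $s\to0$ in (4) gives $g\in\mathcal T$ that vanishes on $E\cap B$, for some subspace $E$ of dimension $j$. Replace $g$ by a subsequential limit of $g(t\,\cdot)/t$ as $t\to0$. Then $g$ vanishes on all of $E$.

By uniform finiteness, $f$ has at most $N$ monotone pieces on every line, for some $N$. So its variation on any segment is at most $N$ times its oscillation there. This inequality survives rescaling and uniform limits, so it holds throughout $\mathcal T$.

Fix $e\in E$. For each $u$, the function $t\mapsto g(u+te)$ takes values in $[0,L|u|]$. It therefore has finite total variation on $\mathbb R$, and
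$$g_1(u)=\lim_{t\to\infty}g(u+te)$$
exists. The function $g_1$ lies in $\mathcal T$, vanishes on $E$, and is constant along $e$. It also keeps every translation invariance of $g$.

Repeating this along a basis of $E$ gives a member of $\mathcal T$ that is constant along $E$. The functions $G_{z_i,s_i}$ converging to it supply the crest points of Definition 2. This proves the Claim.

**Step 4: the dimensions.** We have $V(r)=O(r^{k(f)})$. This is trivial if $k(f)=0$, and otherwise follows from the Claim with $k=k(f)-1$.

Take a maximal subset of $S(2r)$ that is $r$-separated in the supremum norm. It has at least $N_r$ points. The cubes of side $r$ centered at these points have disjoint interiors, and for small $r$ each meets $[0,1]^d$ in volume at least $(r/2)^d$. Hence
$$(2r)^{-d}\,V(2r)\le N_r\le(r/2)^{-d}\,V\big((2+L\sqrt d)r\big).$$
The right inequality gives $d_z\le d-k(f)$.

Taking $Q=[0,1]^d$ in Definition 1 shows that $V(r)\ge c_tr^t$ for every $t>d_s$ and all small $r$. The left inequality then gives $d_z\ge d-d_s$. ∎

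### A.2 Proof of Proposition 2

Call $\theta_0\in\mathbb R^p$ *generic* if it lies in no 0-definable set with empty interior. A set minus its interior has empty interior, so:

**(G)** A 0-definable property that holds at a generic point holds in a neighborhood of it.

**Lemma 6.** *Let $U$ be an open rational box containing a generic point $\theta_0$. Let $H:U\times(0,1)\to\mathbb R$ be bounded and 0-definable. Then there are $C,s_0>0$ and a neighborhood of $\theta_0$ on which $H(\cdot,s)$ is $C$-Lipschitz for all $s<s_0$.*

*Proof.* In any 0-definable cell decomposition of $U\times(0,1)$, the point $\theta_0$ lies in an open cell of the base. The lowest cell above that base cell has the form $\{0<s<h(\theta)\}$, with $h$ continuous and positive. It therefore contains a product $U'\times(0,s')$, where $U'$ is an open rational box containing $\theta_0$. In particular, $H$ is $C^1$ on such a product.

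On each coordinate line, $H(\cdot,s)$ is bounded and has boundedly many monotone pieces. Hence $\int_{U'}|\nabla_\theta H(\theta,s)|\,d\theta$ is bounded in $s$. By Fatou's lemma, $\lim_{s\to0}|\nabla_\theta H(\theta,s)|$ is finite for almost every $\theta\in U'$. The exceptional set is 0-definable and null, so it omits $\theta_0$.

Choose an integer $C$ larger than the limit at $\theta_0$. Take a cell decomposition compatible with $\{|\nabla_\theta H|<C\}$. Its lowest cell above $\theta_0$ lies in this set and contains a product as above. ∎

Now let $f$ be tame and Lipschitz. Define it by a formula whose real constants $\theta_0\in\mathbb R^p$ are as few as possible, not counting rational ones. Then $\theta_0$ is generic. Otherwise it would lie in a 0-definable cell that is not open. One coordinate would then be a 0-definable function of the others and could be eliminated.

Let $F_\theta=F(\theta,\cdot)$ be given by the same formula with $\theta$ in place of $\theta_0$. We verify (M1)–(M4) on a small rational box around $\theta_0$. We shrink the box and enlarge the integer $L$ finitely many times along the way.

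**(M1).** Put $k=k(f)$. The property "the formula defines an $L$-Lipschitz function of crest index $k$" is 0-definable. By (G), it holds near $\theta_0$.

For rational $x$, the 0-definable function $F(\cdot,x)$ is continuous at the generic point $\theta_0$. The common Lipschitz bound then makes $\theta\mapsto F_\theta$ continuous at $\theta_0$ in the supremum norm. By (G), it is continuous nearby.

**(M2).** Let $\Omega$ be the open set of pairs $(\theta,x)$, with $x\in(0,1)^d$, near which $F$ is $C^1$. Its complement is null. Let $q$ be the dimension of the span of
$$\{\nabla_\theta F(\theta,x):x\text{ such that }(\theta,x)\in\Omega\}$$
at $\theta=\theta_0$. By (G), this dimension is the same nearby. Choose rational points $x_1,\dots,x_q$ whose gradients form a basis of the span at $\theta_0$, and hence also nearby.

We show that $q=p$. Complete $F(\cdot,x_1),\dots,F(\cdot,x_q)$ by $p-q$ of the original coordinates to a 0-definable $C^1$ coordinate system near $\theta_0$. Work on a small rational box in these coordinates. There, the derivatives of $F$ in the last $p-q$ parameter directions vanish on $\Omega$.

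Almost every line in one of these directions meets the complement of $\Omega$ in a null definable set, which is finite. Since $F$ is continuous, it is constant on almost all these lines, and hence on all of them. So the last $p-q$ coordinates can be replaced by rationals without changing $f$. Minimality of $p$ gives $q=p$.

Consequently, some $c>0$ satisfies
$$\max_i|\langle\nabla_\theta F(\theta_0,x_i),v\rangle|\ge2c|v|\qquad\text{for all }v\in\mathbb R^p.$$
Choose the box and dyadic cubes containing the $x_i$ so small that $\nabla_\theta F$ stays within $c$ of $\nabla_\theta F(\theta_0,x_i)$ on each product. The mean value theorem gives (M2). If $p=0$, then (M2) is trivial.

**(M3).** For $0<s<1$, let $\delta(\theta,s)$ be the infimum of the $\delta$ for which $F_\theta$ has a $(k,s,\delta)$-crest point. It is definable and at most $2L$. Its lower limit as $s\to0$ is zero, so its limit is zero.

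By definable choice, pick a $(k,s,\delta(\theta,s)+s)$-crest point $z(\theta,s)$. Clipping its coordinates to $[-1,2]$ does not change the view on $B$, so we may take $z$ bounded. Lemma 6, applied to each coordinate, gives (M3).

**(M4).** On $B$, the functions $G_{\theta,s}$ are uniformly bounded and $L$-Lipschitz. For fixed $\theta$ they converge pointwise as $s\to0$, by definability. Hence they converge uniformly, to a function $g_\theta$. The subspaces in Definition 2 converge along a subsequence, so $g_\theta$ is a $k$-profile.

Apply Lemma 6 to $G_{\theta,s}(u)$ for each rational $u\in B$. Together with the common Lipschitz bound, this shows that
$$\|G_{\theta',s}-g_\theta\|_B\to0\quad\text{as }(\theta',s)\to(\theta,0)$$
holds at $\theta=\theta_0$. By (G), it holds at every $\theta$ in a compact rational box around $\theta_0$. This implies continuity of $\theta\mapsto g_\theta$ and, by compactness, uniform convergence on the box.

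The model just built is described by 0-definable maps and rational data. Since $\mathcal L$ is countable, there are only countably many such models. ∎

### A.3 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Let $\Gamma$ be the set of gradients of $g$ in the interior of $B$. It is bounded and nonempty, and its affine hull has dimension $k'\le k$. Identify this hull isometrically with $\mathbb R^{k'}$, and lift $\gamma$ to $v=(1,\gamma)$. If $M=\sum_i\pi_iv_iv_i^\top$ is invertible, then
$$v^\top M^{-1}v=1+|R(\gamma-\bar\gamma)|^2 .$$

(a) The Kiefer–Wolfowitz theorem [16] states that a compact set spanning $\mathbb R^{k'+1}$ carries a finitely supported probability measure whose second moment matrix $M$ satisfies $v^\top M^{-1}v\le k'+1$ on the set. Apply it to the lift of the closure $\overline\Gamma$. Moving the support points slightly into $\Gamma$ gives quality $k+\varepsilon$.

(b) We use the exchange argument of [12]. Choose $v_1,\dots,v_q$ in the lift of $\overline\Gamma$ to maximize the determinant of $A=\sum_iv_iv_i^\top$. The numbers $\ell_i=v_i^\top A^{-1}v_i$ sum to $k'+1\le q/2$, so some $\ell_i\le1/2$. Replacing this $v_i$ by $v$ multiplies the determinant by
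$$(1-\ell_i)(1+v^\top A^{-1}v)+(v_i^\top A^{-1}v)^2 .$$
Maximality gives $v^\top A^{-1}v\le1$. With $M=A/q$, this means $|R(\gamma-\bar\gamma)|^2\le q-1$. Moving the points slightly into $\Gamma$ gives quality $q$. ∎

**Proof of Lemma 2.** Put
$$h(w)=\langle\bar\gamma,w\rangle+\sqrt\lambda\,|\Sigma^{1/2}w| .$$
By Cauchy–Schwarz, $\langle\gamma,w\rangle\le h(w)$ for every gradient $\gamma$ of $g$. For $|w|<1$, Rademacher's theorem lets us integrate this along almost every segment $[v,v+w]$ with $v$ small. Letting $v\to0$ gives $0\le g\le h$ on $B$. By homogeneity, $h\ge0$ everywhere.

Applying $h\ge0$ to $\pm w\in\ker\Sigma$ shows that $\bar\gamma\perp\ker\Sigma$. Hence
$$h(w+R\zeta)=\sqrt\lambda\,\big(|\zeta|+\langle b,\zeta\rangle\big)\qquad\text{for }w\in\ker\Sigma,\ \zeta\in\operatorname{range}\Pi.\tag{5}$$
Taking $\zeta=-b$ gives $|b|\le1$.

Write $G=G_{z,s}$. On $B$ we have $G\le h+\eta$. Outside $B$ we have $G(w)\le\eta+L|w|$. Therefore
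$$G(w)\le h(w)+\eta+L|w|^2\qquad\text{for all }w\in\mathbb R^d.\tag{6}$$

Let $a=(\hat z-z)/s$, so that $|a|=D/K$. Define $r_i$ by
$$G(u_i+a)=g(u_i)+\langle\gamma_i,a\rangle+r_i .$$
Fix $\varepsilon'>0$. Differentiability at the $u_i$ gives $\rho>0$, depending only on $g$, the design and $\varepsilon'$, such that $|r_i|\le\eta+\varepsilon'|a|$ when $|a|\le\rho$. For every $a$ we also have $|r_i|\le\eta+2L|a|$. So in all cases
$$|r_i|\le\eta+\varepsilon'|a|+2L|a|^2/\rho.\tag{7}$$

Now
$$y_i+sg(u_i)=f^*+y_0-s\langle\gamma_i,a\rangle-sr_i+\tau w_i .$$
Substitute this into (1), and use $\sum_i\pi_i\beta_i=0$ and $R\sum_i\pi_i\beta_i\gamma_i^\top=\Pi$. This gives
$$\frac{\hat x-z}s=(a-\Pi a)+\frac{R\zeta}K-R\sum_i\pi_ir_i\beta_i .$$

We have $\Delta(\hat x)/\tau=K\,G\big((\hat x-z)/s\big)$. Remove the last sum using the Lipschitz bound on $G$, and apply (5)–(7). The result is
$$\frac{\Delta(\hat x)}\tau\le\sqrt\lambda\,\big(|\zeta|+\langle b,\zeta\rangle\big)+C\Big(K\eta+\varepsilon'D+\frac{(1+1/\rho)D^2+|\zeta|^2}K\Big),$$
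where $C$ depends only on $L$, $\lambda$ and the design. Choose $\varepsilon'$ small, then $K$ large, then $\eta$ small. Since $D\le1+D^2$, this proves (3). ∎

**Proof of Lemma 3.** The vectors $Y_t\phi(X_t)$ are i.i.d. in $\ell^2$, with mean $m(f)$ and norm at most $|Y_t|$. Expanding the fourth power gives
$$\mathbb E\|\hat m-m(f)\|^4=O(n^{-2}).$$
Let $\mathcal E=\{\|\hat m-m(f)\|\le n^{-1/8}\}$. By Markov's inequality, $\mathbb P(\mathcal E^c)=O(n^{-3/2})=o(1/T)$.

The map $m$ is continuous and injective on continuous functions. By (M1), each of the finitely many models before $\mathcal M$ has a compact image that omits $m(f)$. For large $T$, Step 2 therefore rejects these models on $\mathcal E$ and accepts $\mathcal M$.

If $\hat\theta\ne\theta$, then $F_{\hat\theta}-F_\theta$ has constant sign on the cube given by (M2). Integrating over that cube gives
$$|\hat\theta-\theta|\le C\|m(F_{\hat\theta})-m(f)\|\le2C\|\hat m-m(f)\| .$$
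This proves the moment bound. On $\mathcal E$ the right side is $O(T^{-7/64})$, which is eventually at most $T^{-1/10}$. ∎

**Proof of Lemma 4.** The case $k=0$ is trivial. Let $\Psi_k(|v|^2)=\mathbb E|Z+v|$. The Poisson mixture representation of the noncentral chi-square law gives
$$\Psi_k(t)=\sum_{j\ge0}e^{-t/2}\frac{(t/2)^j}{j!}\,\mathbb E\chi_{k+2j},\qquad\text{so}\qquad2\Psi_k'=\Psi_{k+2}-\Psi_k .$$
Differentiating the Gaussian density in its mean gives $\mathbb E\big[Z\,|Z+v|\big]=2v\,\Psi_k'(|v|^2)$. This yields the identity of Bock [6],
$$\mathbb E\big[(Z+v)\,|Z+v|\big]=v\,\Psi_{k+2}(|v|^2).$$
Also $\Psi_{k+2}\ge\mathbb E\chi_3=\sqrt{8/\pi}>3/2$. Taking $v=-b$,
$$\mathbb E\big(|\xi|+\langle b,\xi\rangle\big)^2=(k+|b|^2)+(|b|^2+|b|^4)-2|b|^2\Psi_{k+2}(|b|^2)\le k+|b|^2(|b|^2-1)\le k.\qquad∎$$

## Appendix B. Lower Bounds

We use the following consequence of Baire's theorem.

**(B)** Let $\rho_T$ be continuous functions on a nonempty open set $O\subseteq\mathbb R^k$. Suppose $\limsup_T\sup_{O'}\rho_T\ge c$ for every ball $O'\subseteq O$. Then $\limsup_T\rho_T(a)\ge c$ for some $a\in O$.

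Indeed, the sets $\bigcup_{T\ge j}\{\rho_T>c-1/j\}$ are open and dense, so they have a common point.

In each family below, the law of the observations is continuous in $a$ in total variation. The loss is bounded and Lipschitz in $a$. So the risk is continuous in $a$.

**Proof of Theorem 2.** We run the van Trees argument [13] for an adaptive design. Draw $a$ from a smooth density $\nu$ with finite Fisher information $I=\int|\nabla\nu|^2/\nu$, compactly supported in a given ball. Let $\hat a$ be any bounded estimator.

Given the random seed of the algorithm, each query $X_t$ is a function of the earlier observations. So the joint density of $a$ and the observations is Lipschitz in $a$, with score
$$U=\nabla\log\nu(a)+\sigma^{-2}\sum_tW_t\nabla_af_a(X_t).$$
Here the gradient is set to zero on the null set where it does not exist.

Integration by parts in $a$ gives $\mathbb E\langle\hat a-a,U\rangle=k$. The summands of $U$ are orthogonal in $L^2$. By Cauchy–Schwarz,
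$$\mathbb E|\hat a-a|^2\ge\frac{k^2}{I+\sigma^{-2}\sum_t\mathbb E|\nabla_af_a(X_t)|^2}.\tag{8}$$

Let $\hat a$ be the first $k$ coordinates of the output, so that $|\hat a-a|$ is the optimality gap. The sum in (8) is at most $T$. Apply (B) with $\rho_T(a)=T\operatorname{err}_T(f_a)^2$ and $c=\sigma^2k^2$. ∎

**Proof of the lower bound in Theorem 3.** Let $a'=a+1/T$. With uniform noise, the laws of one observation under $f_a$ and $f_{a'}$ are within $1/(2T)$ in total variation. By coupling, the laws of the whole runs are within $1/2$.

No output is within distance less than $1/(2T)$ of both $a$ and $a'$. So under one of them the gap is at least $1/(2T)$ with probability at least $1/4$. For that parameter, $T\operatorname{err}_T\ge1/4$. Apply (B). ∎

**Proof of Theorem 4.** Split $[0,1]$ into $M$ equal intervals. With one round, the law of the queries does not depend on the objective. So there is one interval such that, for infinitely many $T$, the expected number of queries with first coordinate in its interior is at most $T/M$.

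For $a$ in the open middle third of this interval, let
$$\tilde f_a(x)=-\min\{|x_1-a|,\,1/(3M)\}.$$
This function has $d_s=1$. Inequality (8) holds for this family with $k=1$. Along the chosen values of $T$, the sum in (8) is at most $T/M$.

Let $\hat a$ be the point of the closed middle third nearest to the first coordinate of the output. Then $|\hat a-a|$ is at most the optimality gap. Apply (B) with $\rho_T(a)=T\operatorname{err}_T(\tilde f_a)^2$ and $c=M\sigma^2$. ∎
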